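# A Perron–Frobenius Theorem for Nonstationary Chains with Closed-Form Entries: An Application to Convergence Rates of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

Consider a sequence of finite nonnegative matrices whose entries are built from the period index by arithmetic operations, exponentials and logarithms. We show that, along the residue classes of a fixed integer, every entry of their product is eventually zero or asymptotic to a member of one family of mutually comparable monotone sequences. No irreducibility, ergodicity or spectral gap is assumed. Ratios of entries therefore have limits along these classes, and weak ergodicity in ratio implies strong ergodicity. For reversible Markov chains of this kind, the transition probabilities are eventually monotone along the even and the odd periods. We apply the results to the error probabilities of simulated annealing.

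---

Many questions about a Markov model concern small probabilities. One may ask how likely a system is to survive $n$ periods, what state it occupies if it does, or how fast the error probability of a randomized search decays. For a stationary finite chain, Perron–Frobenius theory answers all of these questions. Every nonnegative matrix $A$ has a period $d$ such that, along each residue class modulo $d$, each entry of $A^n$ is eventually zero or asymptotic to some $Cn^p\mu^n$. Ergodic theorems for nonstationary chains usually say much less. They show that certain probabilities vanish, but not how these probabilities compare.

This paper extends the stationary result to a sequence $\{A(n)\}$ of nonnegative $N\times N$ matrices, stochastic or not. We write $A^{(m,n)}=A(m)\cdots A(n)$. A *solution* is a sequence of row vectors that satisfies

$$x(n+1)=x(n)A(n) \tag{1}$$

from some period on. The rows of $A^{(m,n-1)}$ are nonnegative solutions.

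The sequence is *weakly ergodic in ratio* if any two nonnegative solutions $x,x'$ that are not eventually zero satisfy $x'_j=(C+o(1))x_j$ for all $j$, with one constant $C>0$. This holds whenever Birkhoff's contraction coefficient of $A^{(m,n)}$ tends to zero for each $m$, which is the classical definition (Seneta 1981, Chapter 3).

The sequence is *strongly ergodic* if, in addition, $x/\sum_jx_j$ converges for these solutions.

Anily and Federgruen (1987) considered stochastic matrices $\bar P(c_n)$, with $c_n\downarrow0$, whose entries come from a class of functions that do not oscillate. They proved that ordinary weak ergodicity then implies convergence to the limit of the steady-state distributions. That approach does not extend to ratios or to conditional distributions. As Example 1 shows, their limits may fail to exist, or may differ from what the eigenvectors of the individual matrices predict.

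We assume instead that the entries are *tame* as functions of $n$ (Definition 1). This covers all formulas built from arithmetic operations, exponentials and logarithms. It restricts the sequence $\{c_n\}$, and Example 1 shows that some such restriction is needed.

Our main result, Theorem 1, states that the stationary description remains valid for every tame sequence of nonnegative matrices. The sequences $Cn^p\mu^n$ are replaced by a larger family of mutually comparable products. When the entries are built from powers of $n$, these products have the form

$$C\,(n!)^{\alpha}\exp\Big(\sum_k b_kn^{\beta_k}\Big)\,n^a(\log n)^p,\qquad 0<\beta_k\le1, \tag{2}$$

with a finite sum. The difficulty is to exclude slowly oscillating factors such as $2+\cos\log n$, which do arise for matrices with entries of both signs. Theorem 2 shows that in a tame reversible chain, no oscillation of period other than two occurs at any order.

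Section 1 contains the example and the basic definitions. Section 2 separates the solutions of (1) into oscillating and nonoscillating parts. The main results are proved in Section 3 and applied to annealing in Section 4.

The classical strong ergodicity theorems for nonnegative products assume a primitive limit matrix or uniformly comparable positive entries; see Seneta. Saloff-Coste and Zúñiga (2010) discuss the gap between ordinary and relative ergodicity. For chains of annealing type, Hajek (1988) and Tsitsiklis (1989) characterize the convergent cooling schedules. Chiang and Chow (1989) obtain asymptotics for the state probabilities under slow cooling, and Niemiro and Pokarowski (1995) describe the tail events. To our knowledge, Theorems 1 and 2 are new.

The auxiliary results of Section 2 belong to a long tradition. Birkhoff and Trjitzinsky (1933) treat recurrences whose coefficients are series in fractional powers of $n$. Kooman (1991, 2007) treats factorizations and second-order recurrences with regular coefficients. Aschenbrenner, van den Dries and van der Hoeven (2023) prove a stronger decomposition for differential equations over Hardy fields. We include proofs because we know of no published version that covers our recurrences. We borrow Hardy fields of sequences from Boshernitzan (1984), the choice between forward and backward summation from Benzaid and Lutz (1987), and the polygon in Lemma 7 from Dmitriev and Dynkin (1946).

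## 1. Preliminaries

**Example 1.** Let $A(n)=\bar A(c_n)$, where

$$\bar A(c)=\frac13\begin{bmatrix}c&c^3&0\\ c&c&1\\ 0&0&0\end{bmatrix}.$$

This matrix is substochastic and has polynomial entries. Its upper $2\times2$ block has Birkhoff coefficient $(1-c)/(1+c)$, so the sequence is weakly ergodic in ratio whenever $\sum c_n=\infty$. With $r=x_2/x_1$,

$$r(n+1)=\frac{c_n^2+r(n)}{1+r(n)},\qquad \frac{x_3(n+1)}{x_1(n+1)}=\frac{r(n)}{c_n(1+r(n))}.$$

The Perron vector of $\bar A(c)$ has $r=c$, which suggests that $x_3/x_1\to1$.

If $c_n=2^{-k}$ on the $k$th of a sequence of sufficiently long blocks, then $x_3/x_1$ has both 1 and 2 as limit points. If $c_n=1/n$, then $t=nr$ satisfies

$$t(n+1)-t(n)=\frac{1+1/n+t(n)-t(n)^2}{n+t(n)},$$

and $x_3/x_1\to(1+\sqrt5)/2$.

From now on, we identify sequences that agree for all large $n$. We write $\sigma f(n)=f(n+1)$ and $\Delta=\sigma-1$. The relation $f\asymp g$ means that $f=O(g)$ and $g=O(f)$. A sequence is *BV* (of bounded variation) if $\sum|\Delta f|<\infty$.

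**Definition 1.** A *Hardy field* is a field $K$ of real sequences that contains the constants, satisfies $\sigma K=K$, and in which every member has eventually constant sign. A *gauge* for $K$ is a positive $\kappa\in K$ such that

(a) $\kappa\to0$, and the partial sums $\tau(n)=\sum_{k<n}\kappa(k)$ tend to infinity; and

(b) every member of $K$ that tends to zero is $O(\tau^{-M})$ for all $M$.

A Hardy field with a gauge is *tame*. A sequence of matrices is *tame* if its entries lie in a tame field.

The gauge is a version of the notion of a grounded field in Aschenbrenner, van den Dries and van der Hoeven (2017). Members of a Hardy field are eventually monotone. Hence bounded members of the complexification $K_{\mathbb C}$ are BV. In a tame field, every $f\in K_{\mathbb C}$ satisfies

$$\text{either}\quad \kappa=O(f)\quad\text{or}\quad f=O(\kappa\tau^{-M})\ \text{ for all } M. \tag{3}$$

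The second case occurs exactly when $\sum|f|<\infty$.

**Definition 2.** A tame field $K$ is *closed* if it is real closed and, for every positive $a\in K$ and every $k\ge1$, some positive $v\in K$ satisfies

$$v\cdot\sigma v\cdots\sigma^{k-1}v\asymp a. \tag{4}$$

It is *maximal* if no larger Hardy field has the same gauge.

We call a sequence *closed-form* if it is obtained from $n$ and real constants by finitely many arithmetic operations, exponentials and logarithms of positive quantities.

**Proposition 1.** (I) *Any finitely many closed-form sequences lie in a common tame field.*

(II) *Consider the sequences $n^{r_0}F(n^{-r_1},\dots,n^{-r_k})$, where $r_0$ is real, $r_1,\dots,r_k>0$, and $F$ is real analytic and nonzero at the origin. Together with zero, they form a closed tame field with gauge $1/n$.*

**Proof.** (I) Let $\log_k$ be the $k$-fold logarithm. The functions with at most $k$ nested exponentials and logarithms form a shift-invariant field. Each has eventually constant sign, and each that tends to zero is $O((\log_kn)^{-\delta})$ for some $\delta>0$ (Hardy 1912; see also van den Dries, Macintyre and Marker 1997). Take $\kappa=1/(n\log n\cdots\log_kn)$.

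(II) Miller (1994) shows that these are the germs definable in the o-minimal expansion of the real field by restricted analytic functions and real powers. They therefore form a real closed, shift-invariant field. In (4), take $v=a^{1/k}$. ∎

**Lemma 1.** *Let $K$ be a Hardy field.*

(a) *$K$ lies in a real closed Hardy field that retains any gauge of $K$.*

(b) *Let $K$ be real closed, and let the real sequence $y$ satisfy $\sigma y=vy+g$, with $v,g\in K$ and $v>0$. Then $K(y)$ is a Hardy field. If $g=0$, it retains any gauge of $K$.*

(c) *If $\kappa$ is a gauge for $K$, then $K(\tau)$ is a Hardy field with gauge $\kappa/\tau$.*

(d) *Every tame field lies in a maximal one. A maximal tame field is closed, and it contains every positive $y$ for which it contains $\sigma y/y$.*

**Proof.** (a) Take a polynomial over $K$. By the Sturm–Tarski theorem, the number of its real roots at period $n$, and the signs of any other polynomial at these roots, are determined by the signs of finitely many members of $K$. The root sequences thus form a shift-invariant copy of the real closure of $K$. In the equation for a nonzero root $y$, two terms have the same order. Hence $y^j\asymp f$ for some $j\ge1$ and $f\in K$, and the gauge is retained.

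(b) For $h\in K$, the sequence $(y-h)/\prod_{k<n}v(k)$ has differences of constant sign, so $y-h$ has eventually constant sign. Since $K$ is real closed, the same is true of every polynomial in $y$.

Now let $g=0$ and $y>0$. We claim that each nonzero $y-h$ has the order of $y$ or of a member of $K$. Only the case $z=y/h\to1$ needs proof. Here $a=\sigma z/z-1\in K$ is nonzero and summable, so $b=a/\kappa\to0$. Then $\Delta b/b$ is not summable, and $q=\kappa b/\Delta b$ is bounded by (3). Hence $\Delta q=o(\kappa)$, and

$$\Delta(bq)=\kappa b+\sigma b\,\Delta q\sim a\sim\Delta z.$$

Summing the tails gives $z-1\sim bq\in K$, which proves the claim.

By factoring, every nonzero member of $K(y)$ has the order of some $z=fy^k$, with $f\in K$ positive. If $z\to0$, then $1-\sigma z/z\in K$ is not summable. By (3), $z=O(e^{-\delta\tau})$ for some $\delta>0$.

(c) For $0\ne f\in K$ and an integer $p\ne0$, either $f\tau^p$ or its reciprocal is $O(1/\tau)$. Every nonzero member of $K(\tau)$ is therefore asymptotic to a single term $f\tau^p$, and it is $O(1/\tau)$ if it tends to zero. The partial sums of $\kappa/\tau$ are asymptotic to $\log\tau$.

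(d) By Zorn's lemma, (a) and (b), only (4) remains to be proved. For positive $f$ and $P\in\mathbb Q[X]$, write $f^P=\prod_j(\sigma^jf)^{P_j}$. The polynomial $1+X+\dots+X^{k-1}$ is a product of cyclotomic polynomials $\Phi$ of orders $e\ge2$. It thus suffices to solve $v^\Phi\asymp a$ in a maximal field $K$.

Suppose this is impossible, and define a positive sequence $u$ by the recursion $u^\Phi=a$. Let $z=fu^P$, where $f\in K$ is positive, $0\ne P\in\mathbb Z[X]$ and $\deg P<\deg\Phi$. Both $b=z^\Phi=f^\Phi a^P$ and $\sigma^ez/z$ lie in $K$.

If $\sigma^ez\asymp z$, then $\log b=O(n)$, so $\sigma b\asymp b$. Hence $a^P\asymp g^\Phi$, with $g=b^{1/\Phi(1)}/f$. Writing $PQ+\Phi R=1$ in $\mathbb Q[X]$ gives $a\asymp(g^Qa^R)^\Phi$, a contradiction.

Therefore $z$ or $1/z$ is $O(e^{-n})$. Every nonzero polynomial over $K$ in $u,\dots,\sigma^{\deg\Phi-1}u$ is then asymptotic to one of its terms. These sequences generate a larger Hardy field with the same gauge, which contradicts maximality. ∎

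Let $K$ be closed. By Zorn's lemma it lies in a Hardy field $\Omega$, not necessarily tame, that has no proper Hardy field extension. We write $\lambda$ for the partial sums of $\kappa/\tau$, so that $\lambda\sim\log\tau$.

**Definition 3.** A *monomial* is a sequence $\tau^pU$, where $p$ is an integer, $U$ is eventually nonzero and $\sigma U/U\in K_{\mathbb C}$. A *phase* is such a $U$ with $|U|=1$. Two monomials are *equivalent* if their ratio has a finite nonzero limit. The *mean* of a sequence, when it exists, is

$$\mathcal Mf=\lim_{n\to\infty}\tau(n)^{-1}\sum_{k<n}\kappa(k)f(k).$$

Every monomial is a positive monomial times a phase. By Lemma 1, $\Omega$ contains all positive monomials and the partial sums of its own members. Thus positive monomials are eventually monotone, and the ratio of any two has a limit in $[0,\infty]$. We fix one representative of each equivalence class of phases, using $\zeta^n$ when $\zeta$ is a root of unity.

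**Lemma 2.** (a) *A monomial $u$ with a finite limit $C\ne0$ is BV, equals $C+O(1/\tau)$, and has $\sum|\sigma u/u-1|<\infty$. If a positive monomial has no such limit, then it or its reciprocal is $O(1/\tau)$.*

(b) *If the phase $\chi$ is not equivalent to 1, $g$ is BV and $a\ge0$, then $\mathcal M(\lambda^ag\chi)=0$.*

(c) *Let $y=\sum_ju_j(1+O(1/\tau))$ be a nonempty finite sum, with pairwise inequivalent monomials $u_j$. Let $w$ be the largest $|u_j|$. Then*

$$y=w\,(T+O(1/\tau)),\qquad T=\sum_\chi C_\chi\chi,\qquad C_\chi=\mathcal M(\bar\chi y/w), \tag{5}$$

*where the sum is finite and not all $C_\chi$ vanish. In particular, $y\ne o(w)$. The same holds with $o(1)$ in place of $O(1/\tau)$.*

**Proof.** Let $v=\sigma U/U$. If $v-1$ is summable, then by (3) $U$ is BV and equals $C+O(1/\tau)$, with $C\ne0$. Otherwise $h=\kappa/(v-1)$ is bounded, hence BV. In that case, if $U$ is positive, then $U$ or $1/U$ is $O(e^{-\delta\tau})$. If $U=\chi$ is a phase, then $\kappa\lambda^ag\chi=\lambda^agh\,\Delta\chi$. Summation by parts bounds the partial sums of this sequence by $O(\lambda^a)=o(\tau)$. In particular $\mathcal M\chi=0$, so $\chi$ does not converge. This proves (a) and (b).

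In (c), the terms of largest order have inequivalent phases, so (a) and (b) give (5). ∎

We call $w$ the *size* of $y$, and $T$ its *leading factor*. The size is unique up to equivalence.

## 2. Linear Recurrences: Separation of Phases

Throughout this section $K$ is closed. We first treat scalar recurrences.

**Proposition 2.** *Let $L=\sum_{j=0}^ma_j\sigma^j$, with $a_j\in K_{\mathbb C}$ and $a_0a_m\ne0$. The solutions of $Ly=0$ have a basis $u_1b_1,\dots,u_mb_m$, where the $u_j$ are pairwise inequivalent monomials and each $b_j=1+O(1/\tau)$ is BV.*

The proof separates characteristic roots on successively slower time scales. A *scale* is a positive, bounded, nonsummable $\rho\in K$. Let $s$ denote its partial sums, and put $D=\rho^{-1}\Delta$. Then $\sigma\rho\sim\rho$, $\kappa=O(\rho)$, $\tau=O(s)$ and $\sum\rho s^{-2}<\infty$. For $a\in K_{\mathbb C}$ and $j\ge0$,

$$a=O(s^{-j})\quad\text{implies}\quad Da=O(s^{-j-1}). \tag{6}$$

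Indeed, for real $a$ the sequence $s^{j+1}|Da|$ lies in $\Omega$. If it tended to infinity, summation would contradict the bound on $a$.

An *operator at scale $\rho$* is an expression $L=\sum_{j\le m}a_jD^j$ with bounded $a_j\in K_{\mathbb C}$. Its *symbol* is $p(z)=\sum_j(\lim a_j)z^j$. It is *regular* of order $m$ if $\deg p=m$ and $1+z\lim\rho\ne0$ at every root $z$ of $p$.

**Lemma 3.** *Let $L$ have order at most $m$ and symbol $p_1p_2\ne0$, where $p_1,p_2$ are coprime and $p_2$ is monic of degree $m_2$. For every $M$ we can write $L=L_1L_2+R$. Here $L_1,L_2$ have symbols $p_1,p_2$ and orders at most $m-m_2$ and $m_2$, while $R$ has order at most $m$ and coefficients $O(s^{-M})$.*

**Proof.** We have $D(ay)=aDy+(Da)(1+\rho D)y$. Suppose that polynomials $F,G$ over $K_{\mathbb C}$ have coefficients $O(s^{-j})$ and $O(s^{-k})$. By (6), $F(D)G(D)-(FG)(D)$ then has coefficients $O(s^{-j-k-1})$, and its order is at most $\deg F+\deg G$.

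Since $K_{\mathbb C}$ is algebraically closed, we can factor $\sum a_jz^j=F_1F_2$, where the monic $F_2$ collects the roots that converge to roots of $p_2$. Then $F_1\to p_1$ and $F_2\to p_2$. The choice $L_k=F_k(D)$ gives $R=O(1/s)$.

Consider the linear map $(G_1,G_2)\mapsto G_1F_2+F_1G_2$, with $\deg G_1\le m-m_2$ and $\deg G_2<m_2$, into the polynomials of degree at most $m$. Its limit is invertible by coprimality, so its inverse is bounded. If $R=O(s^{-j})$ with $j\ge1$, solve $G_1F_2+F_1G_2=R$ and add $G_k(D)$ to $L_k$. The new remainder is $O(s^{-j-1})$. ∎

**Lemma 4.** *Let $\rho$ and $\tilde\rho$ be scales, with $\theta=\tilde\rho/\rho$ bounded, and put $\tilde D=\tilde\rho^{-1}\Delta$. Then $1/\theta=O(s^2)$. The operators at scale $\rho$ with symbol $\sum p_jz^j$ are exactly the sums $\sum e_j\theta^j\tilde D^j$ with $e_j\in K_{\mathbb C}$ and $e_j\to p_j$.*

**Proof.** The sequence $\theta s^2\in\Omega$ is unbounded, because $\tilde\rho$ is not summable. This gives the first claim. Next, $D\theta/\theta=\tilde D\theta\to0$ by (6). Hence

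$$D\circ\theta^j\tilde D^j=(1+o(1))\theta^{j+1}\tilde D^{j+1}+o(1)\theta^j\tilde D^j.$$

By induction and (6), the triangular matrix that expresses the $D^j$ in terms of the $\theta^k\tilde D^k$ tends to the identity. ∎

A *weight* is a positive $w\in\Omega$ with $\sigma w\asymp w$.

**Definition 4.** An operator $L$ of order at most $m$ has *loss* $\gamma$ if the following holds for every weight $w$. There exist $n_0$, $C$ and a linear map $G$, defined on the sequences with $\|f\|=\sup_{n\ge n_0}|f|/w<\infty$, such that

$$LGf=f,\qquad |D^jGf|\le C\|f\|\,ws^\gamma\qquad(0\le j\le m,\ n\ge n_0).$$

**Definition 5.** A solution of $Ly=0$ is *good* if $y=ub$, where

(a) $u$ is a monomial, $|u|$ is a weight and $Du/u$ converges;

(b) $b=1+O(1/\tau)$ is BV; and

(c) $D^jy=O(u)$ for all $j$.

The limit of $Du/u$ is the *exponent* of $y$.

**Lemma 5.** (a) *If $L_1,L_2$ have losses $\gamma_1,\gamma_2$ and $L_2$ is regular, then $L_1L_2$ has loss $\gamma_1+\gamma_2$.*

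(b) *Let $L=L^0+R$, all of order at most $m$, and let $L^0$ have loss $\gamma$. If $R$ has coefficients $o(s^{-\gamma})$, then $L$ has loss $\gamma$.*

(c) *Suppose also that $m\ge1$, that these coefficients are $O(s^{-\gamma-2})$, and that $L$ is regular or $\rho=1$. Then each good solution of $L^0$ yields a good solution of $L$ with the same monomial.*

**Proof.** (a) Take $y=G_2G_1f$. The differences of $y$ beyond the order of $L_2$ are bounded by applying powers of $D$ to $L_2y=G_1f$.

(b) Set the coefficients of $R$ to zero on a long initial interval, so that $\|RG\|\le1/2$. Then $G'=G(I+RG)^{-1}$ serves for $L$.

(c) Let $y^0$ be good, and put $e=G'Ry^0$, using the weight $|u|s^{-\gamma-2}$. Then $L(y^0-e)=0$ and $D^je=O(us^{-2})$ for $j\le m$. Thus $e/u=O(1/\tau)$, and $\Delta(e/u)=O(\rho s^{-2})$ is summable. Higher differences of $y^0-e$ are bounded through the equation if $L$ is regular, and directly if $\rho=1$. ∎

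**Lemma 6.** *Let $\gamma_1=2$ and $\gamma_m=4m+2\gamma_{m-1}$. At any scale, a regular operator of order $m\ge1$ has loss $\gamma_m$. It has $m$ good solutions, whose monomials are pairwise inequivalent and whose exponents are roots of its symbol.*

**Proof.** We use induction on $m$.

*Step 1: order one.* We may take $L=D-b$. The monomial $u=\prod_{k<n}(1+\rho(k)b(k))$ is a good solution. For $y=uz$, the equation $Ly=f$ reads $\Delta z=\rho f/\sigma u$. Thus $|\Delta z|\le C\|f\|\rho s^{-2}\omega$, where $\omega=ws^2/|u|\in\Omega$ is monotone. Sum from $n_0$ if $\omega$ increases, and from infinity otherwise. In both cases $|z|\le C'\|f\|\omega$. Since $Dy=by+f$, the loss is 2.

*Step 2: the symbol has two distinct roots.* Split the symbol into coprime nonconstant factors, and apply Lemma 3 with $M=2\gamma_{m-1}+2$. Both $L_1$ and $L_2$ are regular. By Lemma 5, $L$ has loss $2\gamma_{m-1}$ and inherits the good solutions of $L_2$. Interchanging the factors gives the remaining solutions. If $u,u'$ have different exponents, then $|\sigma(u/u')/(u/u')-1|\asymp\rho$. They are therefore inequivalent, by Lemma 2(a).

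*Step 3: the symbol has one root, and $m\ge2$.* Let $\sigma U=vU$, where $v=1+\rho b\not\to0$ and $b\in K_{\mathbb C}$ is bounded. Then $U^{-1}DU=vD+b$. Hence $U^{-1}LU$ is regular, with symbol $p(z\lim v+\lim b)$, and the lemma for it implies the lemma for $L$. We call this *twisting* by $v$.

After twisting with $b$ equal to the root, and normalizing, the symbol is $z^m$. Put $\theta_0=\kappa/\rho$ and $D_0=\kappa^{-1}\Delta$. By Lemma 4, we may assume that

$$L=\theta_0^mD_0^m+\sum_{j<m}e_j\theta_0^jD_0^j,\qquad e_j\to0. \tag{7}$$

We next remove $e_{m-1}$. By induction on $j$,

$$D_0^j=(\kappa\,\sigma\kappa\cdots\sigma^{j-1}\kappa)^{-1}(\sigma^j-\beta_j\sigma^{j-1}+\cdots),\qquad\beta_j\to j.$$

So $L$ is a multiple of $\sigma^m-\beta\sigma^{m-1}+\cdots$, where $\beta=\beta_m-e_{m-1}\rho\,\sigma^{m-1}\kappa/\kappa$. Twisting by $v$ divides $\beta$ by $\sigma^{m-1}v$. Choose $\sigma^{m-1}v=\beta/\beta_m=1+o(\rho)$. This leaves the symbol unchanged and gives (7) with $e_{m-1}=0$.

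Now let

$$\theta=\max\big\{\theta_0,\ \max_{j\le m-2}|e_j|^{1/(m-j)}\big\},\qquad\tilde\rho=\theta\rho.$$

Then $\tilde\rho$ is a scale that tends to zero. By Lemma 4, $\tilde L=\theta^{-m}L$ is regular at this scale, with symbol

$$\tilde p(z)=z^m+\sum_{j\le m-2}\lim(e_j\theta^{j-m})z^j.$$

If $\tilde p\ne z^m$, then $\theta\to0$, and $\tilde p$ has two distinct roots because its roots sum to zero. Step 2 then applies to $\tilde L$.

If $\tilde p=z^m$, then $\theta=\theta_0$. The coefficients of $\tilde L-D_0^m$ tend to zero, so they are $O(\tau^{-M})$ for all $M$. The operator $D_0^m$ has loss $2m$. Its solutions $h_0=1$ and $h_j=j\sum_{k<n}\kappa(k)h_{j-1}(k)$, for $j<m$, lie in $\Omega$ and equal $\tau^j(1+O(1/\tau))$. They are good, with exponent zero, and Lemma 5 transfers them to $\tilde L$.

In both cases, Lemma 4 shows that the good solutions of $\tilde L$ are good at scale $\rho$, with exponent zero. The partial sums of $\tilde\rho$ are $O(s)$, and $\theta^{-m}=O(s^{2m})$. Hence $L$ has loss $2m+\max\{2\gamma_{m-1},2m\}\le\gamma_m$. ∎

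**Proof of Proposition 2.** For positive $v\in K$, let $t_j=|a_j|\,v\,\sigma v\cdots\sigma^{j-1}v$. If $j>q$ and $a_ja_q\ne0$, the order of $t_j/t_q$ increases strictly with the order of $v$. By (4), some $v$ makes $t_j\asymp t_q$.

Start with $q=0$. Among the $v$ that make $t_j\asymp t_q$ for some $j>q$, take one of least order, and let $q'$ be the largest corresponding $j$. Repeat from $q'$ until $m$ is reached. The successive choices of $v$ increase strictly in order. At each step, all $t_j$ are $O(t_q)$, and those with $j\notin[q,q']$ are $o(t_q)$.

For one such step, let $\sigma U=vU$. The operator $t_q^{-1}U^{-1}LU$ has bounded coefficients. Its limit is $\sigma^qQ(\sigma)$, where $\deg Q=q'-q$ and $Q(0)\ne0$. Apply Lemma 3 at scale $\rho=1$, with $p_2$ proportional to $Q(1+z)$ and $M=\gamma_m+2$. The factor $L_2$ is regular. The factor $L_1$ tends to a nonzero multiple of $\sigma^q$, so it has loss zero by Lemma 5(b).

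Lemmas 5 and 6 now give $q'-q$ solutions of $L$ of the required form. Their monomials satisfy $\sigma u/u\asymp v$, so those from different steps are inequivalent. We obtain $m$ solutions in all, and they are independent by Lemma 2(c). ∎

We turn to systems. A sequence is *pure with phase $\chi$* if it is zero or equals $\chi wb$, where $w$ is a positive monomial and $b$ is BV with a nonzero limit.

**Proposition 3.** *Let $A$ have entries in $K$, and let $V$ be the space of complex solutions of* (1). *There is a finite direct decomposition $V=\bigoplus_\chi V_\chi$ such that $x\ell$ is pure with phase $\chi$ for every $x\in V_\chi$ and every column vector $\ell$ over $K_{\mathbb C}$. The space $V_1$ is closed under complex conjugation.*

**Proof.** *Step 1: a nonzero $V\ell$ is the solution space of an operator as in Proposition 2.* If $A$ is singular and nonzero, write $A=A'\,\sigma S$, where $S$ has full row rank less than $N$. Then $V=V'S$, where $V'$ is the solution space for the smaller matrix $SA'$. In this step we may therefore assume that $A$ is invertible. In particular, $\dim V\le N$.

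Put $\ell_0=\ell$ and $\ell_{j+1}=A\,\sigma\ell_j$, so that $\sigma^j(x\ell)=x\ell_j$. The first linear relation $\sum_{j\le m}a_j\ell_j=0$ has $a_0a_m\ne0$, and $\sum a_j\sigma^j$ annihilates $V\ell$. Since $\ell_0,\dots,\ell_{m-1}$ are independent, $V\ell$ contains all solutions of this operator. Every nonzero $x\ell$ thus has an expansion (5).

In Steps 2 and 3, we assume that $K$ is maximal.

*Step 2: extracting one phase.* Fix $x\in V$ and a phase $\chi$. We claim that some $x'\in V$ satisfies

$$x'\ell/w=\chi\,\mathcal M(\bar\chi\,x\ell/w)+o(1) \tag{8}$$

for all $\ell$ and all positive monomials $w$ with $x\ell=O(w)$. Each pair $(\ell,w)$ imposes an affine condition on $x'$. As $V$ is finite-dimensional, it suffices to treat finitely many pairs $(\ell_k,w_k)$, $1\le k\le r$.

By Lemma 1, $w_k\in K(\tau)$, and some closed field $K'$ contains $K(\tau,\lambda)$. Put

$$\ell^*=\sum_{k=1}^r\lambda^k\ell_k/w_k.$$

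For any $z\in V$, the nonzero terms of $z\ell^*$ have sizes of different orders, by Lemma 2(a) and $\lambda^r=o(\tau)$. The largest term cannot be cancelled. Hence $z\ell^*=0$ forces all $z\ell_k=0$, and $z\ell^*=O(\lambda^r)$ forces all $z\ell_k=O(w_k)$.

Apply Proposition 2 over $K'$. It gives $x\ell^*=\sum_jz_j\ell^*$, with $z_j\in V$ and $z_j\ell^*=u_jb_j$. By Lemma 2(c), $u_j=O(\lambda^r)$. It follows that

$$x\ell_k=\sum_jz_j\ell_k,\qquad z_j\ell_k/w_k=T_{jk}+O(1/\tau),$$

where each $T_{jk}$ is a combination, possibly zero, of phases of $K$.

We show that, for fixed $j$, at most one phase occurs in $T_{j1},\dots,T_{jr}$. Let $k$ be the largest index with $T_{jk}\ne0$, and let $\psi$ occur in $T_{jk}$. The monomial $\bar\psi\lambda^{-k}u_j=\bar\psi T_{jk}+o(1)$ is bounded and has nonzero mean with respect to the gauge of $K'$. By Lemma 2 it has a nonzero limit, so $g=\bar\psi\lambda^{-k}z_j\ell^*$ is BV.

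Suppose another phase $\varphi$ occurs, and let $h\le k$ be the largest index for which it occurs in $T_{jh}$. By two applications of Lemma 2(b), its coefficient there is

$$\mathcal M(\bar\varphi\lambda^{-h}z_j\ell^*)=\mathcal M(\lambda^{k-h}g\,\psi\bar\varphi)=0,$$

a contradiction. The sum of those $z_j$ whose phase is $\chi$ therefore satisfies (8) for the given pairs.

*Step 3: the decomposition.* Apply Step 2 to $A\oplus\dots\oplus A$ and the solution formed by concatenating a basis of $V$. This gives a linear map $E_\chi$ on $V$ such that $x'=E_\chi x$ satisfies (8) for every $x$. Averaging $E_1$ with its conjugate makes it commute with conjugation.

Put $V_\chi=E_\chi^NV$. The map $E_\chi$ is injective on $V_\chi$, so it maps each space $\{x\in V_\chi:x\ell=O(w)\}$ onto itself. By (8), for $x\in V_\chi$ the sequence $x\ell$ is zero or asymptotic to some $C\chi w$.

By Lemma 2(c), the sum of the $V_\chi$ is direct. To see that it is all of $V$, assign to each nonzero $x\in V$ the largest size of its coordinates. Only finitely many sizes occur, since vectors of different sizes are independent. Subtracting the vectors $E_\chi^Nx$, for the phases that appear at this size, lowers the size or leaves zero. Induction completes the step.

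*Step 4: general $K$, and bounded variation.* Apply Steps 2 and 3 over a maximal field $K_1\supset K(\tau)$. This field contains all positive monomials of $K$. Let $x\in V_\chi$, let $\ell$ have entries in $K_{\mathbb C}$, and suppose $x\ell\sim C\chi w$. Comparison with the expansion (5) over $K$ shows that $\chi$ and $w$ may be taken to be monomials of $K$.

Put $b=\bar\chi x\ell/w$. Then $\Delta b=\bar\chi x\ell'$ for some $\ell'$ over $(K_1)_{\mathbb C}$. So $\Delta b$ is zero or asymptotic to a constant times a positive sequence. Since $b$ converges, it is BV. ∎

Write $x=\sum x^\chi$, with $x^\chi\in V_\chi$. By Lemma 2(c), different phases cannot cancel. Thus $x\ell=0$ implies that all $x^\chi\ell=0$, and

$$x\ell=w\Big(\sum_\chi C_\chi\chi+o(1)\Big)\quad\text{implies}\quad x^\chi\ell=w\,(C_\chi\chi+o(1)). \tag{9}$$

## 3. Nonnegative Products: Ratio Limits and Ergodicity

Nonnegativity enters through the next lemma. It says that averaging cannot rotate a finite set of points through a small angle without an error proportional to that angle. The norm is the maximum norm.

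**Lemma 7.** *There is a constant $C_N$ such that, for every stochastic $N\times N$ matrix $B$, every $g\in\mathbb C^N$ and every complex $v$ with $|v|=1$,*

$$\|g\|\min_{1\le k\le N}|v^k-1|\le C_N\|Bg-vg\|.$$

**Proof.** Let $v=e^{\mathrm i\alpha}$ and $\delta=\|Bg-vg\|$. Let $h(\phi)=\max_j\operatorname{Re}(e^{-\mathrm i\phi}g_j)$ be the support function of the convex hull of the $g_j$. Each coordinate of $Bg$ lies in this hull, so

$$h(\phi)+\delta-h(\phi-\alpha)\ge0.$$

The left side has average $\delta$, and so its Fourier coefficients have modulus at most $\delta$. Hence $|v^k-1|\,|\hat h(k)|\le\delta$ for $k\ge1$.

It remains to bound $\|g\|$ by a multiple of $\max_{1\le k\le N}|\hat h(k)|$. By homogeneity and compactness, it suffices to show that $g=0$ when these coefficients vanish. The distribution $h+h''$ is a measure with at most $N$ atoms, one for each side of the hull. Its Fourier coefficients $(1-k^2)\hat h(k)$ vanish for $k=1,\dots,N$, so it is zero by the Vandermonde determinant. Thus $h$ is a first harmonic. Since $\hat h(1)=0$, we get $h=0$ and $g=0$. ∎

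**Theorem 1.** (Main result.) *Let $\{A(n)\}$ be a tame sequence of nonnegative matrices, and let $K$ be a closed field containing its entries. There is an integer $d\ge1$ with the following property. For every nonnegative solution $x$, every state $j$ and every residue $r$, either $x_j(n)=0$ for all large $n\equiv r\pmod d$, or*

$$x_j(n)\sim w(n)\qquad(n\to\infty,\ n\equiv r \bmod d)$$

*for a positive monomial $w$. Up to equivalence, only finitely many monomials occur. One may take $d=1$ if*

(i) *$\min_jA(n)_{jj}\ge\delta\max_{i,j}A(n)_{ij}$ for some $\delta>0$ and all large $n$; or*

(ii) *the sequence is weakly ergodic in ratio.*

**Proof.** *Step 1: leading factors are periodic.* Let $x\ne0$, and let $S$ be the set of states $j$ for which $x_j$ is not eventually zero. For $j\in S$, write

$$x_j=w_j\Big(\sum_\chi C_{\chi j}\chi+o(1)\Big).$$

Since $x_j\ge0$, formula (5) gives $|C_{\chi j}|\le C_{1j}$ for all $\chi$. Hence $C_{1j}>0$.

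Decompose $x=\sum x^\chi$, and put $y=\operatorname{Re}x^1\in V_1$. By (9), every $x^\chi$ vanishes off $S$, and $y_j\sim C_{1j}w_j$ on $S$. Thus $y$ is an exact nonnegative solution with pure coordinates. It follows that

$$B_{jk}=y_kA_{kj}/\sigma y_j\qquad(j,k\in S)$$

is a stochastic matrix in every large period.

Let $\chi$ be a phase with $C_{\chi j}\ne0$ for some $j$. Put $v=\sigma\chi/\chi$, and $g_k=\bar\chi x^\chi_k/y_k$ for $k\in S$. By purity, each nonzero $g_k$ is a bounded positive monomial times a BV sequence. So $g$ is BV, and by (9) its limit is not zero. Equation (1) for $x^\chi$ becomes

$$v\,\sigma g=Bg. \tag{10}$$

Therefore $\|Bg-vg\|=\|\Delta g\|$ is summable. By Lemma 7, so is $\min_{k\le N}|v^k-1|$. The sequences $|v^k-1|$ lie in $K$, so one $k$ attains the minimum for all large $n$. Hence $v$ tends to a $k$th root of unity $\zeta$, and $\sum|v-\zeta|<\infty$. This means that $\chi$ is the phase $\zeta^n$.

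*Step 2: residue classes.* A periodic leading factor may vanish on some residue classes, so we treat each class separately. Choose $d$ such that $\zeta^d=1$ for every root of unity $\zeta$ with $V_{\zeta^n}\ne0$. Adjoin a clock modulo $d$: let $\tilde A$ lead from $(i,r)$ to $(j,r+1)$ with weight $A_{ij}$. Then

$$\tilde x_{(j,r)}(n)=x_j(n)\,\mathbf 1\{n\equiv r\}$$

is a nonnegative solution for $\tilde A$.

Let $\xi$ be a root of unity, and let $\tilde z\ne0$ belong to the component with phase $\xi^n$ of the solution space for $\tilde A$. For each $\zeta$ with $\zeta^d=1$, the vector $\sum_r\zeta^{r-n}\tilde z_{(\cdot,r)}(n)$ solves (1). Its coordinates are pure with phase $(\xi/\zeta)^n$, and it is nonzero for some $\zeta$. By (9), $V_{(\xi/\zeta)^n}\ne0$, and so $\xi^d=1$.

Step 1, applied to $\tilde A$, now shows that every nonzero $\tilde x_{(j,r)}$ has a leading factor of period $d$. This factor vanishes off the class $r$, so it is a positive constant on that class. This proves the asymptotic formula. By Proposition 2, each coordinate admits only finitely many sizes.

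*Step 3: the case $d=1$.* Under (i), let $a=\max_{i,j}A_{ij}$. We have $w_j=O(\prod_{k<n}Na(k))$. The sequence $\sigma w_j/(aw_j)\in\Omega$ therefore cannot tend to infinity, and so it is bounded. Hence the diagonal of $B$ stays away from zero. By (10), $\zeta$ is an eigenvalue of any limit point of $B$. A stochastic matrix with positive diagonal has no eigenvalue of modulus one other than 1. All leading factors in Step 1 are thus constant.

Under (ii), $x$ is asymptotically proportional to the solution $y$ of Step 1. ∎

The theorem applies to the entries of $A^{(m,n)}$ and, by transposition, to those of the backward products $A(n)\cdots A(m)$.

Suppose the entries lie in the field of Proposition 1(II). For positive $v$ in this field, $\log v$ is the sum of a multiple of $\log n$, finitely many multiples of $n^{-r}$ with $0\le r\le1$, and a summable sequence. Summation shows that every positive monomial is asymptotic to an expression of the form (2).

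**Corollary 1.** *Let $\{A(n)\}$ be a tame sequence of nonnegative matrices, with $d$ as in Theorem 1.*

(a) *Along each residue class, every ratio $A^{(m,n)}_{ij}/A^{(m',n)}_{kl}$ has a limit in $[0,\infty]$, unless its denominator is eventually zero there.*

(b) *For every nonnegative solution that is not eventually zero, $x/\sum_jx_j$ converges along each residue class.*

(c) *Weak ergodicity in ratio implies strong ergodicity.*

**Proof.** Ratios of positive monomials have limits. For (c), use case (ii) of Theorem 1. ∎

For a chain subject to absorption, (b) says that the state distribution conditional on survival converges along each residue class.

For tame stochastic matrices $P(n)\to P$, part (b) also bears on the multichain question raised at the end of Anily and Federgruen's paper. For fixed $m$, the limits $\Pi_r$ of $P^{(m,n)}$ along the residue classes exist and satisfy $\Pi_{r+1}=\Pi_rP$. They coincide if $P$ is aperiodic, since then $\Pi_r=\Pi_r\lim_kP^k$.

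Oscillation can still occur in lower-order terms. A chain that moves one step around a three-state cycle with probability $1/n$ approaches its limit like $n^{-3/2}\cos(\tfrac{\sqrt3}{2}\log n+\phi)$. Reversibility excludes this behavior.

**Theorem 2.** *Let the stochastic matrices $P(n)$ have entries in a tame field $K$, and suppose that $\pi_iP_{ij}=\pi_jP_{ji}$ for positive $\pi_1,\dots,\pi_N\in K$. Then every polynomial over $K$ in finitely many of the sequences $n\mapsto P^{(m,n+k)}_{ij}$ has constant sign, possibly zero, for all large even $n$ and for all large odd $n$.*

*If the eigenvalues of each $P(n)$ are nonnegative, the sign is constant for all large $n$. These sequences then generate a Hardy field.*

**Proof.** We may assume that $K$ is closed. Let $A$ be any matrix over $K$ that is reversible with respect to a positive vector $\pi$ over $K$, and let $0\ne x\in V_\chi$. Write the nonzero coordinates as $x_j=\chi w_jb_j$, and put $v=\sigma\chi/\chi$. Then

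$$\sum_{i,j}x_i\bar x_jA_{ij}/\pi_j=v\sum_j(w_j\,\sigma w_j/\pi_j)\,\bar b_j\,\sigma b_j.$$

The left side is real, because $A_{ij}/\pi_j$ is symmetric. Each term of the sum on the right has argument $O(|\Delta b_j|)$. That sum is therefore nonzero and has summable argument. It follows that $v^2-1$ is summable, so $\chi$ is $1$ or $(-1)^n$. If the eigenvalues of $A$ are nonnegative, the left side is positive and $\chi=1$.

Now take a polynomial as in the statement. After a shift we may assume that all $k\ge-1$, and use (1) to express it in the entries of the $P^{(m,n-1)}$. Since rows sum to one, we may make it homogeneous, of degree $q\ge1$. It then equals $x\ell$, where $x$ is a real solution for a direct sum $A$ of copies of the Kronecker power $P^{\otimes q}$. The matrix $A$ is reversible, and it has nonnegative eigenvalues if $P$ does. In that case $V=V_1$, and $x\ell$ has constant sign.

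In general, adjoin a clock modulo 2, which preserves reversibility. The sequence $(x\ell)\mathbf 1\{n\equiv r\}$ is then zero or has a leading factor of period 2. This factor vanishes off the class $r$, so it is a nonzero real constant on that class. ∎

## 4. Convergence Rates of Simulated Annealing Methods

Let $f_1,\dots,f_N$ be the objective values of a minimization problem, and let $S^*$ be its set of optimal solutions. In iteration $n$, an annealing method at solution $i$ proposes $j$ with probability $g_{ij}$ and accepts it with probability $a_{ij}(c_n)$. Let $X_n$ be the current solution. Stopping rules depend on the error probabilities

$$\epsilon(n)=\Pr\{X_n\notin S^*\},\qquad \epsilon^*(n)=\Pr\{X_1,\dots,X_n\notin S^*\}.$$

The second is the relevant one when the best solution found so far is stored.

We assume that the sequences $a_{ij}(c_n)$ are closed-form. This holds for the polynomial, rational and exponential rational acceptance functions of Anily and Federgruen under any closed-form schedule, including the logarithmic, polynomial and geometric ones.

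**Corollary 2.** *Consider an annealing method with closed-form $a_{ij}(c_n)$, arbitrary generation probabilities and any starting distribution. There is an integer $d$ such that, along each residue class modulo $d$:*

(a) *each of $\epsilon(n)$ and $\epsilon^*(n)$ is eventually zero or asymptotic to a positive monomial; and*

(b) *in the latter case, the distribution of $X_n$ conditional on the corresponding error event converges.*

*If the holding probabilities stay away from zero, one may take $d=1$. If $a_{ij}(c)=\min\{1,e^{(f_i-f_j)/c}\}$ and $c_n=\Gamma/\log n$, with any $\Gamma>0$, the monomials may be replaced by expressions of the form* (2).

**Proof.** Apply Theorem 1 to the transition matrices and to their restrictions to the complement of $S^*$. A sum of positive monomials is asymptotic to a positive monomial. ∎

The corollary includes critical schedules, as well as schedules that are too fast for ergodicity. The next example shows that the logarithmic factor in (2) does occur.

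**Example 2.** Take the four-state problem in Example 4 of Anily and Federgruen. Here $f=(0,1,2,2)$. States 1 and 2 propose 3 or 4 with equal probabilities, and conversely. Use exponential acceptance probabilities, with $\eta=e^{-1/c_n}=\beta/n$.

Let $p=\Pr\{X_n=2\}$ and $q=\Pr\{X_n\in\{3,4\}\}$. Then

$$\sigma p=(1-\eta)p+q/2,\qquad\sigma q=\eta p+\eta^2(1-p-q).$$

For $z=p+q/2$, this gives $q=O(\eta z+\eta^2)$ and

$$\sigma z=\Big(1-\frac{\beta}{2n}+O(n^{-2})\Big)z+\frac{\beta^2}{2n^2}+O(n^{-3}).$$

Hence

$$\epsilon(n)\sim\begin{cases}Cn^{-\beta/2},&0<\beta<2,\\ 2(\log n)/n,&\beta=2,\\ \beta^2/((\beta-2)n),&\beta>2.\end{cases}$$

The steady-state error probability is asymptotic to $\beta/n$, which agrees with the true one for no value of $\beta$.

**Corollary 3.** *Let the acceptance probabilities be exponential, let $g_{ij}=Q_{ij}/\sum_lQ_{il}$ for a symmetric nonnegative matrix $Q$, and let $c_n$ be closed-form. Along the even iterations, and along the odd ones:*

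(a) *$\epsilon(n)$ and the expected objective value are eventually monotone; and*

(b) *of any two such methods, one eventually has an error probability $\epsilon(n)$ no larger than that of the other.*

*If all holding probabilities are at least $1/2$, even and odd iterations need not be distinguished.*

**Proof.** The chain is reversible with respect to $\pi_i=e^{-f_i/c_n}\sum_lQ_{il}$. Apply Theorem 2 to this chain for (a), and to the product of the two chains for (b). Holding probabilities of at least $1/2$ make the eigenvalues nonnegative. ∎

These results have two limitations. They are asymptotic for a fixed chain and give no bound on the period from which the formulas become accurate. In addition, our proof needs a gauge. Closed-form entries always provide one, but we have not treated Hardy fields without a gauge.
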